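# Minimal moments for invariant couplings of self-similar measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraser computed the first two moments of the self-similar couplings of two self-similar measures $\mu_p,\mu_q$ on the line. These couplings are invariant under the underlying dynamics, and we ask whether they are the cheapest couplings with this property. For every $\rho>1$ they are not. As $q\to p$, the least $\rho$th moment of an invariant coupling is an explicit multiple of $|p-q|$ plus a remainder $\exp(-(\kappa+o(1))/|p-q|)$, and we determine $\kappa$. The proof also shows how far apart the disagreements of two coupled coin-tossing sequences can be kept. For couplings which cannot look ahead, we solve this spacing problem exactly for all $p$ and $q$.

## 1 Introduction

A self-similar measure comes with dynamics, since it is the image of a Bernoulli measure. When transporting one such measure to another, it is natural to ask that the transport plan respect the dynamics. The simplest such plans are the self-similar couplings of Fraser [5], which couple the digits of the two points independently at each place. Fraser computed their 1st and 2nd moments and proved that one of them realises the 1st Wasserstein distance.

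Here we ask: 'Is a self-similar coupling optimal among all invariant couplings, and if not, how much can be saved?' The best self-similar 2nd moment is the sum of a term of order $|p-q|$ and a term of order $|p-q|^2$. We show that the first term is unavoidable, while the second can be replaced by a quantity exponentially small in $1/|p-q|$. Our main result gives the exact exponent, for all moments $\rho>1$ and with no separation condition. The saving comes from making the places where the two expansions disagree repel one another, while each expansion keeps independent digits.

### 1.1 Wasserstein distances and optimal joinings

The Wasserstein distance $W_\rho(\mu,\nu)$ is the minimum of $(\int|x-y|^\rho\,d\gamma)^{1/\rho}$ over all couplings $\gamma$ of $\mu$ and $\nu$. Fraser's formula for $W_1$ was extended by Cipriano and Pollicott [3] and by Cipriano [2]. Kloeckner [9] bounded $W_\rho$ between the stationary measures of general iterated function systems.

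A shift-invariant coupling of two stationary sequences is called a *joining*. Minimising a cost over joinings goes back to Ornstein's $\bar d$-distance and to Gray, Neuhoff and Shields [6]. See [10, 13] for the general theory, [15] for some exactly solvable cases, and [1, 14] for order-preserving joinings of Bernoulli measures. When both sequences are i.i.d. and the cost involves a single digit, an i.i.d. joining is optimal. The Euclidean cost involves all the digits. To our knowledge the resulting problem has not been studied, and the best bound in the literature is the one supplied by [5].

### 1.2 The measures and their invariant couplings

Fix $c\in(0,1)$ and $t_1<t_2$. For $p\in(0,1)$, let $\mu_p$ be the self-similar measure for the maps $S_i(x)=cx+t_i$ with weights $(p,1-p)$. Let $P_p$ denote the law of independent digits in $\{0,1\}$, each equal to $1$ with probability $p$. Then $\mu_p$ is the image of $P_p$ under
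$$\Pi(\omega)=\sum_{n\ge1}c^{n-1}\big(t_2-(t_2-t_1)\omega_n\big).$$
We view a joining of $P_p$ and $P_q$ as a jointly stationary pair of random sequences $(\omega,\omega')$, and call the law of $(\Pi(\omega),\Pi(\omega'))$ an *invariant coupling*. For $c\le1/2$ these are the couplings invariant under the diagonal action of the expanding map with branches $S_1^{-1},S_2^{-1}$. Put
$$\overline W_\rho(p,q)=\min_{\text{joinings}}\big(\mathbb E\,|\Pi(\omega)-\Pi(\omega')|^\rho\big)^{1/\rho}\ \ge\ W_\rho(\mu_p,\mu_q).$$
Write $\delta=|p-q|>0$, and define the *excess* $\mathcal E_\rho(p,q)$ by
$$\overline W_\rho(p,q)^\rho=(t_2-t_1)^\rho\Big(\frac{\delta}{1-c^\rho}+\mathcal E_\rho(p,q)\Big).$$

The self-similar coupling $\gamma_r$ arises when the pairs $(\omega_n,\omega_n')$ are i.i.d. and equal $(1,1)$ with probability $r$. We allow the extreme values of $r$. At the best value, $r=\min\{p,q\}$, the formulae of [5] give $\mathcal E_1=0$ and
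$$\mathcal E_2(p,q)\le\frac{2c\,\delta^2}{(1-c)(1-c^2)}.\tag{1.1}$$

Exchanging the two digits replaces $(p,q)$ by $(1-p,1-q)$ and preserves all the moments. It also preserves the constants $\kappa$ and $L^*$ below. We therefore assume throughout that $p>q$.

## 2 Results

### 2.1 Minimal moments for invariant couplings

Fix $p$. For $a\in[0,1]$ put
$$u(a)=\frac ap,\qquad v(a)=\frac{1-a}{1-p},\qquad I(a)=a\log u(a)+(1-a)\log v(a),$$
$$L(a)=\frac{u(a)-v(a)}{\log u(a)-\log v(a)}.$$
Thus $I$ is a relative entropy and $L$ is a logarithmic mean. Both extend continuously to $[0,1]$, with $L(p)=1$ and $L(0)=L(1)=0$. Let
$$\lambda=\log\frac1c,\qquad L^*=\max_{0\le a\le1}L(a),\qquad \kappa=\min_{0<a<1}\frac{\lambda+I(a)}{L(a)}.$$
Taking $a=p$ shows that $L^*\ge1$ and $\kappa\le\lambda$. Our main result is the following.

**Theorem 2.1.** *For all $p,c\in(0,1)$ and $\rho>1$,*
$$\mathcal E_\rho(p,q)=\exp\Big(-\frac{\kappa+o(1)}{|p-q|}\Big)\qquad\text{as }q\to p.$$

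The proof is in Section 3.4. Self-similar couplings also fail to be optimal when $p$ and $q$ are far apart, as we show in Section 3.7.

**Proposition 2.2.** *For all $p\ne q$, $c\in(0,1)$ and $\rho>1$, no self-similar coupling attains $\overline W_\rho(p,q)$.*

### 2.2 The spacing of disagreements

A *disagreement* is a place $n$ with $\omega_n\ne\omega_n'$. A joining is *monotone* if $\omega'_n\le\omega_n$ for all $n$. It is *$g$-separated* if, almost surely, any two disagreements are at distance at least $g$. Let $G(p,q)$ be the largest integer $g$ for which a $g$-separated joining exists. Disagreements have density at least $\delta$, so $G\le1/\delta$.

**Theorem 2.3.** *As $q\to p$, we have $\delta\,G(p,q)\to1/L^*$. The same limit holds if only monotone joinings are allowed.*

This is proved in Section 3.5. Call a joining *causal* if, for every $n$, the digits $(\omega_i)_{i>n}$ are independent of $(\omega_i,\omega_i')_{i\le n}$. Define $G_{\rm caus}(p,q)$ in the same way as $G(p,q)$, using only causal joinings. This quantity can be found exactly.

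**Theorem 2.4.** *Let $p>q$, $\alpha=(1-p)/(1-q)$ and $\beta=q/p$. Then*
$$G_{\rm caus}(p,q)=\max\{g\in\mathbb N:\ \alpha^i+\beta^{g-i}\ge1\text{ for }i=0,\dots,g\},$$
*and this value is attained by an explicit monotone joining.*

The proof is in Section 3.6. It gives bounds with explicit constants.

**Corollary 2.5.** *For all $p>q$ and $c\in(0,1)$, with $g=G_{\rm caus}(p,q)$,*
$$0\le\mathcal E_2(p,q)\le\frac{2\delta\,c^g}{(1-c^2)(1-c^g)}.$$

*Proof.* The lower bound follows from Lemma 3.1 below. Put $D_n=\omega_n-\omega_n'$. By stationarity,
$$(1-c^2)\,\mathbb E\Big(\sum_{n\ge1}c^{n-1}D_n\Big)^2=\mathbb E D_1^2+2\sum_{n\ge1}c^n\,\mathbb E D_1D_{1+n}.$$
For a monotone $g$-separated joining, the right side is at most $\delta+2\delta c^g/(1-c^g)$. ∎

### 2.3 Further analysis and an example

Take the middle third Cantor set with $p=0.51$ and $q=0.49$. The best self-similar coupling has 2nd moment $0.0102$. Here $G_{\rm caus}=34$, so Corollary 2.5 gives
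$$0.01\le\overline W_2(p,q)^2\le0.01+2\cdot10^{-18}.$$

The fair coin is exceptional. If only the density of the disagreements were prescribed, the best arrangement would be Sturmian, with all gaps within $1$ of $1/\delta$; compare [7, 8]. For $p=1/2$ we have $L\le(u+v)/2=1$, so $L^*=1$ and $\kappa=\lambda$. Sturmian spacing is then asymptotically attainable. For $p\ne1/2$ we have $L'(p)\ne0=I'(p)$, so $L^*>1$ and $\kappa<\lambda$. Rare stretches with an atypical digit frequency then force some disagreements closer together, and these stretches determine the excess.

Looking ahead is necessary for optimal spacing. Theorem 2.4 gives
$$\delta\,G_{\rm caus}(p,q)\to\min\{s+t:\ e^{-s/(1-p)}+e^{-t/p}\le1\}=H(p),$$
where $H(p)=-p\log p-(1-p)\log(1-p)$. On the other hand, for $0<a<1$,
$$\frac1{L(a)}=\int_0^1\frac{dy}{(1-y)u(a)+y\,v(a)}>\int_0^1\frac{dy}{\max\{(1-y)/p,\ y/(1-p)\}}=H(p).$$
Hence $H(p)<1/L^*$. For the fair coin, the two optimal spacings are asymptotic to $(\log2)/\delta$ and $1/\delta$.

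## 3 Proofs

Write $D_n=\omega_n-\omega_n'$ and $Y_n=\sum_{k\ge0}c^kD_{n+k}$. Then
$$Y_n=D_n+cY_{n+1}\qquad\text{and}\qquad|\Pi(\omega)-\Pi(\omega')|=(t_2-t_1)|Y_1|.$$
Let $d(y)$ be the distance from $y$ to $[0,1]$.

### 3.1 Two technical lemmas

The first lemma identifies the excess by subtracting a coboundary, as is customary in ergodic optimisation.

**Lemma 3.1.** *For $\rho>1$ there is $C=C(c,\rho)$ such that every joining satisfies*
$$C^{-1}\,\mathbb E\,d(Y_1)\le\mathbb E|Y_1|^\rho-\frac\delta{1-c^\rho}\le C\,\mathbb E\,d(Y_1).$$

*Proof.* Let $h(y)=|y|^\rho-y$ and $\psi(y)=h(y)-h(\{y\})$, where $\{y\}$ is the fractional part. We have $\{Y_1\}=\{cY_2\}$, and $Y_1,Y_2$ have the same law, with mean $\delta/(1-c)$. Therefore
$$\mathbb E[\psi(Y_1)-\psi(cY_1)]=\mathbb E[h(Y_1)-h(cY_1)]=(1-c^\rho)\,\mathbb E|Y_1|^\rho-\delta.$$
The function $\psi$ vanishes on $[0,1]$, and it is continuous because $h(0)=h(1)$. Away from the integers,
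$$\psi'(y)=\rho\,(y^{\rho-1}-\{y\}^{\rho-1})\quad(y>1),\qquad\psi'(y)=-\rho\,(|y|^{\rho-1}+\{y\}^{\rho-1})\quad(y<0).$$
In the first case $y\ge\{y\}+1$, and in the second $|y|+\{y\}\ge1$. So in both cases $|\psi'|$ lies between two positive constants on the range $|y|\le1/(1-c)$ of $Y_1$. Thus $\psi(y)-\psi(cy)$ is comparable to $d(y)-d(cy)$. The latter lies between $(1-c)d(y)$ and $d(y)$, since $d$ is convex and $d(0)=0$. ∎

For a monotone joining, the first non-zero term of $Y_1$ is at most $1$. Hence $d(Y_1)\le\sum_{i<j}c^{j-1}D_iD_j$, and so
$$\mathbb E\,d(Y_1)\le\frac1{1-c}\sum_{n\ge1}c^n\,\mathbb E D_1D_{1+n}.\tag{3.1}$$

The second lemma is the obstruction to spreading the disagreements out.

**Lemma 3.2.** *Fix $a\in(0,1)\setminus\{p\}$ and $\ell>1/L(a)$, and let $n=\lfloor\ell/\delta\rfloor$. As $q\to p$, uniformly over all couplings of $P_p$ and $P_q$,*
$$\mathbb P(D_1+\dots+D_n\ge2)\ge\exp\big(-(\ell I(a)+o(1))/\delta\big).$$

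*Proof.* Let $N$ and $N'$ count the ones among the first $n$ digits of $\omega$ and $\omega'$. Put $k=\lfloor an\rfloor$, $u=u(a)$ and $v=v(a)$. Then
$$\frac{\mathbb P(N=k+1)}{\mathbb P(N'=k)}=\frac{n-k}{k+1}\,\frac p{1-p}\Big(\frac pq\Big)^k\Big(\frac{1-p}{1-q}\Big)^{n-k}\longrightarrow\frac vu\,e^{\ell(u-v)}=e^{(u-v)(\ell-1/L(a))}.$$

Suppose $a>p$, so that the limit exceeds $1$. The ratios $\mathbb P(N=j+1)/\mathbb P(N=j)$ decrease in $j$, and they tend to $v/u<1$ when $j-k$ is fixed. The same holds for $N'$. By dominated convergence,
$$\mathbb P(N\ge k+1)\sim\frac{\mathbb P(N=k+1)}{1-v/u},\qquad\mathbb P(N'\ge k)\sim\frac{\mathbb P(N'=k)}{1-v/u}.$$
Now $\mathbb P(N-N'\ge2)\ge\mathbb P(N\ge k+1)-\mathbb P(N'\ge k)$. This is eventually at least a positive constant times $\mathbb P(N=k+1)=e^{-nI(a)+o(n)}$.

If $a<p$, the limit is less than $1$. We then use $\mathbb P(N-N'\ge2)\ge\mathbb P(N'\le k)-\mathbb P(N\le k+1)$ and argue in the same way, with $u/v$ in place of $v/u$. ∎

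### 3.2 Couplings on a finite window

Fix an integer $K\ge1$ and a number $s\ge L^*$. Divide a word $\omega\in\{0,1\}^{KB}$ into $K$ *blocks* of length $B$, and let $a(\omega)\in[0,1]^K$ list the proportions of ones in the blocks. Call $T\subseteq\{1,\dots,K\}$ *admissible at* $a\in[0,1]^K$ if
$$L(a_k)+L(a_{k+1})+\dots+L(a_l)>s\qquad\text{for all }k<l\text{ in }T.$$
This is an open condition on $a$, and it always holds when $|T|\le1$.

We will use Madow's systematic sampling [12]. Given numbers $0\le\pi_k\le L(a_k)/s$, lay half-open intervals of lengths $\pi_1,\dots,\pi_K$ end to end. Take $\tau$ uniform on $[0,1)$, and let $T$ index the intervals which meet $\tau+\mathbb Z$. Since $\pi_k\le1$, we have $\mathbb P(k\in T)=\pi_k$. If $k<l$ belong to $T$, then $\pi_k+\dots+\pi_l>1$. So $T$ is always admissible at $a$.

**Lemma 3.3.** *Fix $K$, $s$, a compact interval $J\subset(0,1/s)$ and a constant $C_0$. The following holds for all sufficiently large $B$. Suppose that $\Phi:[0,1]^K\to(0,\infty)$ satisfies*
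$$\|\log\Phi\|_{C^3}\le C_0,\qquad-p(1-p)\,\partial_k\log\Phi\in J\ \text{ for all }k,\qquad\int\Phi(a(\omega))\,dP_p=1.$$
*Then $P_p$ and $\Phi(a(\cdot))P_p$ have a coupling $(\omega,\omega')$ in which $\omega'$ is obtained from $\omega$ by changing a single $1$ to $0$ in each block of a random set that is admissible at $a(\omega)$.*

*Proof.* Suppose the statement fails for functions $\Phi_B$ along a sequence $B\to\infty$. By the Arzelà–Ascoli theorem we may assume that $\Phi_B\to\Phi$ in $C^2$. The limit is positive and satisfies the condition involving $J$. By the law of large numbers, $\Phi(\mathbf p)=1$, where $\mathbf p=(p,\dots,p)$. We obtain a contradiction by constructing the couplings for large $B$.

*Step 1: the limiting problem.* Put $u_T(a)=\prod_{k\in T}u(a_k)$ and $v_T(a)=\prod_{k\in T}v(a_k)$. We claim that there are $C^1$ functions $w_T\ge0$ on $[0,1]^K$ such that

1. $w_T>0$ whenever $|T|\le1$;
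2. $w_T(a)>0$ only if $T$ is admissible at $a$;
3. $\sum_Tw_Tu_T=1$ and $\sum_Tw_Tv_T=\Phi$.

These conditions survive gluing by a smooth partition of unity, so it is enough to satisfy them near each point.

First take a point $a\ne\mathbf p$. We have $u(a_k)-v(a_k)=(a_k-p)/(p(1-p))$. Integrating along the segment from $\mathbf p$ to $a$ therefore gives
$$-\log\Phi(a)=\sum_kb_k\big(u(a_k)-v(a_k)\big)\qquad\text{with }b_k\in J.$$
We show that some admissible $T^+$ satisfies $v_{T^+}<\Phi u_{T^+}$ at $a$. If no $a_k$ exceeds $p$, then $\Phi(a)>1$ and $T^+=\emptyset$ works. If some $a_k=1$, then $T^+=\{k\}$ works. Otherwise, sample $T$ with $\pi_k=L(a_k)/s$ when $a_k>p$, and $\pi_k=0$ for the other $k$. By the definition of $L$,
$$\mathbb E\log\frac{u_T}{v_T}=\frac1s\sum_{a_k>p}\big(u(a_k)-v(a_k)\big)>-\log\Phi(a),$$
so some value of $T$ works. Using the coordinates $a_k<p$ in the same way, we find an admissible $T^-$ with $v_{T^-}>\Phi u_{T^-}$.

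The two vectors $(u_{T^\pm},v_{T^\pm})$ lie in the closed positive quadrant, strictly on opposite sides of the ray through $(1,\Phi(a))$. So they are linearly independent, and $(1,\Phi(a))$ is a combination of them with positive coefficients. Start with $w_T=\theta$ for $|T|\le1$ and $w_T=0$ otherwise. Then add to $w_{T^+}$ and $w_{T^-}$ the unique amounts which make (3) hold. For small $\theta>0$, these amounts are positive $C^2$ functions near $a$, as required.

Now take the point $\mathbf p$, where all $u_T$ and $v_T$ equal $1$. Let $b_k=-p(1-p)\partial_k\Phi(\mathbf p)\in J$. With probability $\theta$, choose $T$ uniformly among the $K+1$ sets of size at most $1$. Otherwise sample it with
$$\pi_k=\frac{b_k-\theta/(K+1)}{1-\theta},$$
which lies in $[0,1/s]$ for small $\theta>0$. The law $(w_T^0)$ of $T$ satisfies (1) and (2) at $\mathbf p$, and $\sum_{T\ni k}w_T^0=b_k$. Hence the $C^2$ function
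$$Q=\Phi-1-\sum_Tw_T^0(v_T-u_T)$$
vanishes at $\mathbf p$ together with its gradient. Integrating $\nabla Q$ along segments from $\mathbf p$ gives
$$Q=\sum_k\big(v(a_k)-u(a_k)\big)Q_k,\qquad Q_k\in C^1,\quad Q_k(\mathbf p)=0.$$
Set
$$w_T=w_T^0\ \ (|T|\ge2),\qquad w_{\{k\}}=w^0_{\{k\}}+Q_k,\qquad w_\emptyset=1-\sum_{T\ne\emptyset}w_Tu_T.$$
These functions satisfy (3) identically, and they satisfy (1) and (2) near $\mathbf p$. This proves the claim.

*Step 2: an approximate coupling.* Given $\omega\sim P_p$, choose $T$ with probability $w_Tu_T$ evaluated at $a(\omega)$. In each block of $T$, change a uniformly chosen $1$ to $0$, and call the result $\omega'$. Each particular move with block set $T$ has probability $w_T(a(\omega))(pB)^{-|T|}$.

A word with proportions $a$ can be reached by such a move from $\prod_{k\in T}B(1-a_k)$ words. Each of these has $(p/(1-p))^{|T|}$ times its $P_p$-mass. So the density of $\omega'$ with respect to $P_p$ is $\Psi_B(a(\cdot))$, where
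$$\Psi_B(a)=\sum_Tw_T(a+B^{-1}\mathbf 1_T)\,v_T(a).$$
Here each $w_T$ has been extended to a $C^1$ function on $\mathbb R^K$. By (3), $\Psi_B\to\Phi$ in $C^1$.

*Step 3: an exact correction.* The error $R(\omega)=(\Phi_B-\Psi_B)(a(\omega))$ has $P_p$-mean zero. Since $\Phi_B-\Psi_B\to0$ in $C^1$, changing one digit changes $R$ by $o(1/B)$, uniformly. Revealing the digits in order gives the martingale decomposition
$$R=\sum_{i=1}^{KB}(\omega_i-p)R_i,$$
where $R_i$ depends only on $\omega_1,\dots,\omega_{i-1}$ and $\max_i\|R_i\|_\infty=o(1/B)$.

For each $\omega$ and each $i$ with $\omega_i=1$, subtract $(1-p)R_i$ from the probability of the move which changes only digit $i$. Add the same amount to the probability of making no change. By (1), the former probabilities are at least a positive constant times $1/B$, and the latter is bounded away from zero. So all the probabilities remain non-negative for large $B$.

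The adjustment at $i$ changes the density of $\omega'$ by $(1-p)R_i$ at words whose $i$th digit is $1$. At words whose $i$th digit is $0$, it changes the density by $-\frac p{1-p}(1-p)R_i=-pR_i$. The total change is $R$, so the new density is exactly $\Phi_B(a(\cdot))$. All the moves used are admissible. ∎

### 3.3 Fitting the windows together

Independent windows would allow two disagreements to lie close together across a boundary. We avoid this by separating the windows with randomly placed stretches on which the two sequences agree.

**Lemma 3.4.** *Fix an integer $z\ge L^*+1$. Divide $\mathbb N$ into blocks of length $B=\lfloor1/(z\delta)\rfloor$, and let $a_k$ be the proportion of ones in the $k$th block of $\omega$. For small $\delta$ there is a coupling of $P_p$ and $P_q$ with the following almost sure properties. We have $\omega'\le\omega$, no block contains two disagreements, and if blocks $k<l$ both contain a disagreement, then*
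$$l-k>z\qquad\text{or}\qquad L(a_k)+\dots+L(a_l)>z-1.\tag{3.2}$$

*Proof.* Collect the blocks into consecutive *zones* of $z$ blocks, and the zones into consecutive *groups* of $m$ zones. The integer $m$ will be large, depending only on $p$ and $z$.

On one zone, let $x=dP_p/dP_q$. Its logarithm is an affine function of the block proportions, which we regard as defined on all of $[0,1]^z$. As $q\to p$,
$$p(1-p)\,\partial_k\log x=p(1-p)B\log\frac{p(1-q)}{q(1-p)}\longrightarrow\frac1z.\tag{3.3}$$
A zone has at most $1/\delta$ digits. So for small $\delta$ we have $A^{-1}\le x\le A$, for some $A=A(p)\ge1$.

Let $x_1,\dots,x_m$ be the values of $x$ on the zones of one group, and define
$$M_1=m,\qquad M_{i+1}=\frac{M_i(M_i-1)}{M_i-x_i}.$$
Then
$$M_{i+1}-M_i+1=x_i\,\frac{M_i-1}{M_i-x_i}=x_i\,\frac{M_{i+1}}{M_i}.\tag{3.4}$$
When $M_i\ge2A$, the middle expression lies between $1/(2A)$ and $2A$. So if $m\ge4A^2$, induction gives $m/(2A)\le M_i\le3Am$ for $1\le i\le m+1$, for any $x_1,\dots,x_m\in[A^{-1},A]$.

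On this range, the function $f(M,x)=M(M-1)/(M-x)$ satisfies
$$|\partial_Mf-1|=\frac{|x(x-1)|}{(M-x)^2}\le\frac{16A^4}{m^2},\qquad|\partial_xf|\le4.$$
By the chain rule,
$$\Big|\frac{\partial\log M_j}{\partial\log x_i}\Big|\le\frac{8A^2}m\,e^{16A^4/m}.\tag{3.5}$$

For $1\le j\le m$, define a law $\nu_j$ on the group by generating the zones in order. Zone $j$ has conditional law $P_p$. Each zone $i\ne j$ has conditional density
$$\frac{M_i-x_i}{M_i-1}=\frac{M_i}{M_{i+1}}$$
with respect to $P_q$. This is a probability density, because $M_i$ is determined by the earlier zones and $\int x_i\,dP_q=1$. The product of these densities telescopes, and (3.4) gives
$$\frac1m\sum_{j=1}^m\frac{d\nu_j}{dP_q}=\frac1m\sum_{j=1}^m\frac m{M_j}\,x_j\,\frac{M_{j+1}}{M_{m+1}}=\frac1{M_{m+1}}\sum_{j=1}^m(M_{j+1}-M_j+1)=1.\tag{3.6}$$

In each group, independently, choose an index $j$ uniformly and call zone $j$ a *cut*. Given the cuts, we will make the groups of $\omega'$ independent, with the corresponding laws $\nu_j$. By (3.6), the unconditional law of $\omega'$ will then be $P_q$.

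The cuts divide the remaining places into *windows*, each of at most $2mz$ blocks. Consider a non-empty window between the cut $j$ of one group and the cut $j'$ of the next. Given the cuts and the earlier digits of $\omega'$, the required density of $\omega'$ on this window, with respect to $P_p$, is
$$\Phi=\Big(\prod_{\text{zones of the window}}x^{-1}\Big)\cdot\frac{M_{j+1}}{M_{m+1}}\cdot\frac m{M'_{j'}}.$$
Here $M'$ refers to the second group, and the middle factor is absent for the first window.

Regard $\Phi$ as a function of the block proportions of the window, with the earlier values $x_1,\dots,x_j$ frozen. Choose $m$ large and then $\delta$ small. By (3.3) and (3.5), all the quantities $-p(1-p)\partial_k\log\Phi$ then lie in a fixed compact subinterval of $(0,1/(z-1))$.

Moreover, $\log\Phi$ is obtained by composing one of finitely many smooth functions on $[A^{-1},A]^{2m}$ with exponentials of affine functions having bounded coefficients. It is therefore bounded in $C^3$, uniformly in $\delta$ and in the frozen values. Only finitely many values of $K$ occur. So for small $\delta$, Lemma 3.3 applies to every window with $s=z-1$.

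Now, given the cuts, generate $(\omega,\omega')$ from left to right. On each window use the coupling from Lemma 3.3, and on each cut take $\omega=\omega'$ with law $P_p$. Each new piece of $\omega$ has conditional law $P_p$, and each new piece of $\omega'$ has the conditional law prescribed above. So the marginals are $P_p$ and $P_q$. Two disagreements in the same window satisfy the second alternative in (3.2). Two in different windows are separated by a whole zone, and satisfy the first. ∎

### 3.4 Proof of Theorem 2.1

*Lower bound.* Take $a$, $\ell$ and $n$ as in Lemma 3.2, and put $\varepsilon=(1-c)c^n/2$. Suppose that $d(Y_i)\le\varepsilon$ for $1\le i\le n+1$. Then no $D_i$ with $i\le n$ equals $-1$, since that would give
$$Y_i\le-1+c(1+\varepsilon)<-\varepsilon.$$
Nor can $D_i=D_j=1$ with $i<j\le n$. That would give $Y_j\ge1-c\varepsilon\ge1/2$, and hence $Y_i\ge1+c^{j-i}Y_j>1+\varepsilon$. So $D_1+\dots+D_n\le1$.

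By stationarity, every joining therefore satisfies
$$(n+1)\,\mathbb E\,d(Y_1)\ge\varepsilon\,\mathbb P(D_1+\dots+D_n\ge2).$$
Lemmas 3.1 and 3.2 now give
$$\liminf_{q\to p}\delta\log\mathcal E_\rho(p,q)\ge-\ell\,(\lambda+I(a)).$$
Let $\ell$ decrease to $1/L(a)$ and optimise over $a\ne p$. By continuity, this gives the lower bound $-\kappa$.

*Upper bound.* Take the coupling of Lemma 3.4. Suppose that $i<j\le i+zB$ are disagreements, lying in blocks $k<l$. Then $l-k\le z$, so the second alternative in (3.2) holds. Since $\kappa L\le\lambda+I$ on $[0,1]$, we get
$$\sum_{t=k}^l(\lambda+I(a_t))\ge\kappa(z-1).$$
Also $j-i\ge(l-k-1)B$. Hence, for all places $i<j\le i+zB$ in blocks $k<l$,
$$c^{j-i}D_iD_j\le e^{2\lambda B-\kappa(z-1)B}\prod_{t=k}^le^{BI(a_t)}.$$
The $a_t$ are independent. Each takes $B+1$ values and satisfies $\mathbb P(a_t=a)\le e^{-BI(a)}$, so $\mathbb E\,e^{BI(a_t)}\le B+1$. Thus, for every $i$,
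$$\sum_{n\ge1}c^n\,\mathbb E D_iD_{i+n}\le zB(B+1)^{z+1}e^{2\lambda B-\kappa(z-1)B}+\frac{c^{zB}}{1-c}.\tag{3.7}$$

Take a weak limit point of the Cesàro averages of the shifts of this coupling. It is a monotone joining. It satisfies (3.7) with $i=1$, because $\sum_nc^nD_1D_{1+n}$ is a continuous function. Since $B\sim1/(z\delta)$ and $\kappa\le\lambda$, Lemma 3.1 and (3.1) give
$$\limsup_{q\to p}\delta\log\mathcal E_\rho(p,q)\le-\kappa+\frac{\kappa+2\lambda}z.$$
Letting $z\to\infty$ completes the proof. ∎

### 3.5 Proof of Theorem 2.3

For $a$ and $\ell$ as in Lemma 3.2 and small $\delta$, every joining has two disagreements among the first $\lfloor\ell/\delta\rfloor$ places with positive probability. So $G<\ell/\delta$. Optimising over $a$ and $\ell$ gives $\limsup\delta G\le1/L^*$.

Conversely, since $L^*\ge1$, either alternative in (3.2) implies $l-k+1>(z-1)/L^*$. So any two disagreements of the coupling in Lemma 3.4 are at distance at least $((z-1)/L^*-2)B$. This property defines a closed set which the shift maps into itself. It therefore passes to the monotone joining constructed in Section 3.4. Letting $q\to p$ and then $z\to\infty$ gives $\liminf\delta G\ge1/L^*$. ∎

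### 3.6 Proof of Theorem 2.4

*Necessity.* Take a causal $g$-separated joining, and write $g=i+j$. Let $\xi=0^i1^j$. For $i<n\le g$, let $E_n$ be the event
$$\omega_1'\cdots\omega_{n-1}'=\xi_1\cdots\xi_{n-1},\qquad D_n=1,\qquad\omega_{n+1}=\dots=\omega_g=1.$$
Given the first condition, $\omega_n'=1$ has probability $q$, and by causality $\omega_n=1$ has probability $p$. So $D_n=1$ has conditional probability at least $\delta$. Using causality again,
$$\mathbb P(E_n)\ge(1-q)^iq^{n-1-i}\,\delta\,p^{g-n}.$$
On $E_n$ there is almost surely no other disagreement among the first $g$ places. So the events $E_n$ are almost surely disjoint, and on each of them $\omega$ begins with $\xi$. Summing over $n$ gives
$$(1-q)^i(p^j-q^j)\le(1-p)^ip^j,$$
which is the inequality $\alpha^i+\beta^j\ge1$.

*Sufficiency.* We recycle a single uniform random variable, as in arithmetic coding and Duda's asymmetric numeral systems [4]. Define a bijection $\varphi_p:\{0,1\}\times[0,1)\to[0,1)$ by
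$$\varphi_p(0,y)=(1-p)y,\qquad\varphi_p(1,y)=1-p+py.$$
It sends the product of a $p$-coin and Lebesgue measure to Lebesgue measure. Let $\omega\sim P_p$, let $U_1$ be uniform and independent of $\omega$, and set
$$(\omega_n',U_{n+1})=\varphi_q^{-1}\big(\varphi_p(\omega_n,U_n)\big).$$
By induction, $\omega_1',\dots,\omega_n'$ are independent $q$-coins, $U_{n+1}$ is uniform and independent of them, and all these variables together are independent of $(\omega_i)_{i>n}$. The law of $(U_n,\omega_n,\omega_{n+1},\dots)$ does not depend on $n$, so we have a joining. It is causal by construction, and it is monotone because $1-p<1-q$.

Let $f_0(y)=\alpha y$ and $f_1(y)=1-(1-y)/\beta$. If $f_{\omega_n}(U_n)\ge0$, then there is no disagreement at $n$, and $U_{n+1}=f_{\omega_n}(U_n)$. Otherwise there is a disagreement, and $U_{n+1}\ge\alpha=f_0(1)$.

Both maps are increasing on $\mathbb R$, and $f_1\circ f_0\le f_0\circ f_1$. So if $n<n'$ are consecutive disagreements, then
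$$0>f_{\omega_{n'}}\circ\dots\circ f_{\omega_{n+1}}\circ f_0(1)\ge f_1^j\circ f_0^i(1)=1-\frac{1-\alpha^i}{\beta^j}$$
for some $i,j$ with $i+j=n'-n+1$. Thus $\alpha^i+\beta^j<1$. If $g$ satisfies the inequalities in the theorem, this forces $i+j>g$, that is, $n'-n\ge g$. ∎

### 3.7 Proof of Proposition 2.2

Under $\gamma_r$ the $D_n$ are i.i.d. with mean $\delta$. Among laws on $\{-1,0,1\}$ with this mean, the law on $\{0,1\}$ uniquely minimises the mean of any strictly convex function. If $r<q$, replace $D_1,D_2,\dots$ in turn by independent variables with this law. Each replacement strictly decreases $\mathbb E|Y_1|^\rho$. So $\gamma_q$ is cheaper than every other $\gamma_r$.

To improve on $\gamma_q$, group the places into consecutive pairs. In the law of $(\omega_1\omega_2,\omega_1'\omega_2')$, remove the same small mass from each of $(11,00)$ and $(01,01)$, and add it to each of $(11,01)$ and $(01,00)$. Both marginals are unchanged, as is the law of each single $D_n$. The patterns $(1,1)$ and $(0,0)$ of $(D_1,D_2)$ are traded for $(1,0)$ and $(0,1)$.

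Use this law independently on all the pairs, and average the resulting process with its shift to obtain a joining. For $s,t>0$,
$$|y+s|^\rho+|y+t|^\rho<|y+s+t|^\rho+|y|^\rho.$$
Replacing the pairs one at a time shows that both the process and its shift are strictly cheaper than $\gamma_q$. ∎

## 4 Discussion of assumptions and open questions

**Fixed weights:** We have not found the exact value of $\overline W_\rho(p,q)$ for fixed $p$ and $q$. We also do not know whether the optimal joining is unique, or whether it is monotone.

**More than two maps:** Lemma 3.1 uses the fact that the digit differences are integers. With more maps, disagreements of different sizes can partly cancel, so even the term of order $\delta$ needs a new argument.

**Effective constructions:** Lemma 3.3 is proved by compactness, so our proofs give no rates in Theorems 2.1 and 2.3. An explicit joining with spacing asymptotic to $1/(L^*\delta)$ would be of interest. By Section 2.3, it would have to look ahead.

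**Concave costs:** For $\rho<1$ the last inequality in Section 3.7 is reversed when $y\ge0$, so disagreements prefer to cluster. Our methods do not address this case.
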